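\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newcommand*{\M}{\mathbb M}
\newcommand*{\D}{\mathbb D}
\newcommand*{\Rd}{\mathbb R^d}
\newcommand*{\wl}{\widehat\lambda}
\newcommand*{\wu}{\widehat u}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Optimal recovery of multipliers from random functions\\ in non-Euclidean metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the recovery of a multiplication operator from a complex or matrix-valued function observed with an unbiased random error of bounded variance. For the $L_q$-metrics with $1\le q\le2$, on any $\sigma$-finite measure space and any solid quadratically convex class, we find the exact error of optimal recovery and show that a linear method attains it. For weighted $L_p$-balls of scalar functions, $p\ge2$, the method is explicit, and no continuity, symmetry or monotonicity of the weights is needed. The case $p=q=2$ contains a theorem of Osipenko. The range $q\le2\le p$ is sharp: outside it the formula for the error fails in general. Applications are given to partial derivatives and, in the $L_2$-metric, to systems of evolution equations.
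\end{abstract}
\begin{keyword}
optimal recovery \sep random functions \sep minimax estimation \sep Fourier transform
\MSC[2020] 41A65 \sep 62C20 \sep 60G35
\end{keyword}
\end{frontmatter}

\section{Introduction}

When the errors in the data are deterministic, optimal methods of recovery of multipliers are known both in Hilbert spaces and in a number of non-Euclidean metrics; see \cite{MR}, \cite{MO1}, \cite{Os14} and the references there.

For Gaussian errors, linear methods are as a rule only close to optimal. They are asymptotically optimal on ellipsoids \cite{Pi} and optimal up to a constant on quadratically convex sets \cite{DLM}, \cite{Re}. On a wide family of sets they are optimal up to logarithmic factors in the $\ell_q$-norms, $1\le q\le2$, and in the nuclear norm \cite{JN}. If only the mean and a bound for the variance of the error are prescribed, linear methods can be exactly optimal. For random vectors this is shown in \cite{Kr}, \cite{MaO}; see also \cite{Wi}, \cite{Wi1}. The work closest to ours is that of Osipenko \cite{Os}, who treats random functions on $\mathbb R$ and a class given by one quadratic constraint, with continuous even weights satisfying monotonicity and growth conditions. These exact results concern quadratic loss.

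Here we obtain an exact solution in every $L_q$-metric with $1\le q\le2$, for complex scalars and all solid quadratically convex classes. The conditions of \cite{Os} on the weights are removed, and the functions and weights may be non-commuting square matrices. We also show that the restrictions on the exponents cannot be relaxed. The main new step is the lower bound. In \cite{Os} the error erases a random part of the function. We use instead an error with two values, which turns the phase of the function in one direction or the other.

\section{General setting}

Let $T$ be a space with a $\sigma$-finite measure $dt$. Let $\mathcal L$ be the set of measurable functions on $T$ whose values are complex $n\times n$ matrices; for $n=1$ these are ordinary complex functions. Relations between functions are understood almost everywhere, and inequalities between matrices in the sense of quadratic forms. For $1\le q<\infty$ put
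$$\|x\|_q=\biggl(\int_T\tr\bigl(x(t)x^*(t)\bigr)^{q/2}\,dt\biggr)^{1/q}\in[0,+\infty].$$
We use the same notation for rectangular matrices.

Let $U,V\subset\mathcal L$ be nonempty convex sets of positive semidefinite functions, and let $V$ contain a positive definite function $v_0$. We call
$$W=\{\,x\in\mathcal L:xx^*\le u\text{ for some }u\in U\,\}$$
a solid quadratically convex class. Given $\mu\in\mathcal L$, we wish to recover $\Lambda x=\mu x$, $x\in W$, from a random function belonging to
$$Y_V(x)=\{\,y_\xi:\M y_\xi=x,\ \D y_\xi\le v\text{ for some }v\in V\,\}.$$
Here $\xi$ ranges over an arbitrary probability space, $y_\xi(t)$ is jointly measurable, $\M$ is the expectation, and $\D y_\xi=\M(y_\xi-x)(y_\xi-x)^*$.

Any mapping $\varphi\colon\mathcal L\to\mathcal L$ is admitted as a method. Its error and the error of optimal recovery are
\begin{gather*}
e_q(\varphi)=\sup_{\substack{x\in W\\y_\xi\in Y_V(x)}}\bigl(\M\|\Lambda x-\varphi(y_\xi)\|_q^2\bigr)^{1/2},\\
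E_q(\Lambda,W,V)=\inf_\varphi e_q(\varphi);
\end{gather*}
for non-measurable quantities the outer expectation is taken. A method attaining the infimum is optimal.

Denote by $u:v=u(u+v)^+v$ the parallel sum \cite{AD}, where ${}^+$ is the Moore--Penrose inverse. For $n=1$ it equals $uv/(u+v)$.

\begin{theorem}\label{T1}
For $1\le q\le2$
\begin{equation}\label{main}
E_q(\Lambda,W,V)=\sup_{u\in U,\ v\in V}\bigl\|\mu\,(u:v)^{1/2}\bigr\|_q,
\end{equation}
and there is $a\in\mathcal L$ such that the method $\varphi(y)=ay$ is optimal. The value \eqref{main} does not change if only the random functions $x\pm z$ with equiprobable signs and $zz^*\le v$, $v\in V$, are admitted, nor if the mean square of the norm is replaced by its mean.
\end{theorem}

\begin{proof}
Denote the right-hand side of \eqref{main} by $S$. For $u\in U$, $v\in V$ put $R=(u+v)^{1/2}$. The matrix $R^+uR^+$ lies between $0$ and the projection $R^+R$. Hence it equals $\cos^2\Gamma$, where $\Gamma=\arccos(R^+uR^+)^{1/2}$ is Hermitian and measurable in $t$. Since the range of $u$ is contained in that of $R$,
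\begin{equation}\label{fac}
u=R\cos^2\Gamma\,R,\quad v=R\sin^2\Gamma\,R,\quad u:v=R\cos^2\Gamma\sin^2\Gamma\,R.
\end{equation}

1. The lower bound. For $j\in\mathbb Z$ set
$$x_j=R\cos\Gamma\,e^{2ij\Gamma},\quad z_j=iR\sin\Gamma\,e^{2ij\Gamma},\quad y_j=Re^{i(2j+1)\Gamma}.$$
Then $x_jx_j^*=u$, $z_jz_j^*=v$, and
$$x_j+z_j=y_j,\quad x_j-z_j=y_{j-1}.$$
Thus $x_j\in W$, and the random function taking the values $y_{j-1}$ and $y_j$ with probability $1/2$ belongs to $Y_V(x_j)$. For any method $\varphi$ it follows that
$$2e_q(\varphi)\ge\|\mu x_j-\varphi(y_{j-1})\|_q+\|\mu x_j-\varphi(y_j)\|_q.$$
Add these inequalities over $j=0,\ldots,N$ and pair the terms containing the same $y_j$. The triangle inequality gives
$$2(N+1)e_q(\varphi)\ge\sum_{j=0}^{N-1}\|\mu(x_{j+1}-x_j)\|_q.$$
We have $x_{j+1}-x_j=2iR\cos\Gamma\sin\Gamma\,e^{i(2j+1)\Gamma}$. By \eqref{fac}, every term of the sum equals $2\|\mu(u:v)^{1/2}\|_q$. Letting $N\to\infty$, we get
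\begin{equation}\label{low}
e_q(\varphi)\ge\|\mu(u:v)^{1/2}\|_q.
\end{equation}
Only errors with two values and first moments of the norm were used. So the last assertion of the theorem will follow from the upper bound.

2. The upper bound. For $a\in\mathcal L$ put
$$G=(\mu-a)u(\mu-a)^*+ava^*,\quad J(a,u,v)=\int_T\tr G^{q/2}\,dt.$$
Let $xx^*\le u$, $\M y_\xi=x$, and $\D y_\xi\le v$. We claim that
\begin{equation}\label{up}
\M\|\mu x-ay_\xi\|_q^2\le J(a,u,v)^{2/q}.
\end{equation}
Assume that $J(a,u,v)<\infty$. The function $h=\mu x-ay_\xi=(\mu-a)x-a(y_\xi-x)$ satisfies $\M hh^*\le G$. Take a positive scalar function $w$ with $w^{q/2}$ integrable and put $G_\varepsilon=G+\varepsilon wI$. Write $h=G_\varepsilon^{(2-q)/4}\cdot G_\varepsilon^{(q-2)/4}h$. H\"older's inequality for Schatten norms and for integrals yields
$$\|h\|_q^2\le\biggl(\int_T\tr G_\varepsilon^{q/2}\,dt\biggr)^{2/q-1}\int_T\tr\bigl(G_\varepsilon^{q/2-1}hh^*\bigr)\,dt.$$
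The expectation of the last integral is at most $\int_T\tr G_\varepsilon^{q/2}\,dt$. As $\varepsilon\to0$ we obtain \eqref{up}.

It remains to find $a$ with $J(a,u,v)\le S^q$ for all $u\in U$, $v\in V$. We may assume that $S<\infty$. The argument follows the idea of the hardest rectangular subproblem \cite{DLM}; for minimax theorems of the kind involved see also \cite{BM}.

The functional $J$ is concave in $(u,v)$, because $G\mapsto\tr G^{q/2}$ is concave. It is convex in $a$, because it is the $q$th power of the norm of the block matrix $\bigl((\mu-a)u^{1/2},\,av^{1/2}\bigr)$. For $a_{u,v}=\mu u(u+v)^+$ we have $a_{u,v}R=\mu R\cos^2\Gamma$ and $(\mu-a_{u,v})R=\mu R\sin^2\Gamma$. Then \eqref{fac} gives $G=\mu(u:v)\mu^*$, so that $J(a_{u,v},u,v)\le S^q$.

Fix pairs $(u_l,v_l)\in U\times V$, $l=1,\ldots,m$. Let $c_l>0$, $\sum c_l=1$, and $(u,v)=\sum c_l(u_l,v_l)$. By concavity,
\begin{equation}\label{mix}
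\sum_{l=1}^mc_lJ(a_{u,v},u_l,v_l)\le S^q.
\end{equation}
Let $K$ be the set of $b\in\mathbb R^m$ such that $b_l\ge J(a,u_l,v_l)$, $l=1,\ldots,m$, for some $a\in\mathcal L$. It is convex, it is nonempty by \eqref{mix}, and $K+\mathbb R_+^m\subset K\subset\mathbb R_+^m$.

Suppose that $(S^q,\ldots,S^q)$ is not in the closure of $K$. By separation there are $c_l\ge0$ with $\sum c_l=1$ and $\inf_K\sum c_lb_l>S^q$. Since $K\subset\mathbb R_+^m$, this inequality persists when $c_l$ is replaced by $(1-\theta)c_l+\theta/m$ with small $\theta>0$. That contradicts \eqref{mix}. Consequently, any finitely many of the sets
\begin{gather*}
\{\,a\in\mathcal L:J(a,u,v)\le S^q+\varepsilon,\ J(a,u,v_0)\le S^q+1\,\},\\
u\in U,\quad v\in V,\quad\varepsilon>0,
\end{gather*}
have a common point.

These sets are convex, and by Fatou's lemma they are closed under convergence almost everywhere. Their elements satisfy $\|av_0^{1/2}\|_q^q\le S^q+1$. Choose a positive integrable function $w_1$ whose product with the operator norm of $v_0^{-1/2}$ lies in $L_{q'}(T)$, $1/q+1/q'=1$. Then the sets are bounded in $L_1(w_1\,dt)$. The Bukhvalov--Lozanovskii theorem \cite{BL} states that a family of convex bounded subsets of $L_1$, closed in measure and having the finite intersection property, has a common point. We apply it on $2n^2$ copies of $T$, one for each real coordinate of $a$. A common point is the required function $a$.
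\end{proof}

The result is the same if $x$ and $y_\xi$ are required to lie in $L_2$, as in \cite{Os}. Indeed, in the lower bound one can multiply $u$ and $v$ by the characteristic function $\chi_A$ of a set of finite measure on which they are bounded, and then let $A$ increase to $T$. If $\Lambda W\subset L_q$ and $S<\infty$, then $ay_\xi\in L_q$ almost surely. So the method may be taken $L_q$-valued, by setting it equal to zero whenever $ay\notin L_q$. We use these conventions in Sections~\ref{S4} and~\ref{S5}.

\section{Recovery on weighted $L_p$-classes}

Let $n=1$. Let $\nu$ and $\delta$ be positive measurable functions, and let $\mu$ be nonzero on a set of positive measure. For $0<p<\infty$ put
$$W_p=\biggl\{\,x\in\mathcal L:\int_T\nu|x|^p\,dt\le1\,\biggr\}.$$
We take $V=\{\delta^2\}$ and write $\delta$ in place of $V$ in the notation.

Suppose first that $1\le q\le2\le p$. For $\lambda>0$ and $p>q$ let $\alpha_\lambda(t)$ be the unique root in $[0,1)$ of the equation
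\begin{equation}\label{al}
\lambda\nu(t)\delta(t)^{p-q}\alpha^{(p-q)/2}=|\mu(t)|^q(1-\alpha)^{(p+2)/2}.
\end{equation}
For $p=q=2$ put $\alpha_\lambda=(1-\sqrt{\lambda\nu}/|\mu|)_+$, with $\alpha_\lambda=0$ where $\mu=0$. Set
$$u_\lambda=\frac{\delta^2\alpha_\lambda}{1-\alpha_\lambda},\quad f(\lambda)=\int_T\nu u_\lambda^{p/2}\,dt.$$
The function $u_\lambda(t)$ is continuous and nonincreasing in $\lambda$. It is strictly decreasing where it is positive, and it tends to $+\infty$ as $\lambda\to0$ if $\mu(t)\ne0$. By monotone convergence, either $f>1$ everywhere or there is a least $\wl>0$ with $f(\wl)\le1$. If the equation $f(\lambda)=1$ has a root, this root is $\wl$.

\begin{theorem}\label{T2}
Let $1\le q\le2\le p<\infty$. If $f(\lambda)>1$ for all $\lambda>0$, then $E_q(\Lambda,W_p,\delta)=+\infty$. Otherwise
\begin{equation}\label{Ep}
E_q(\Lambda,W_p,\delta)=\biggl(\int_T|\mu\delta|^q\alpha_{\wl}^{q/2}\,dt+\frac qp\,\wl\bigl(1-f(\wl)\bigr)\biggr)^{1/q},
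\end{equation}
and the method $\varphi(y)=\alpha_{\wl}\,\mu y$ is optimal.
\end{theorem}

\begin{proof}
The class $W_p$ corresponds to the convex set $U=\{u\ge0:\int_T\nu u^{p/2}\,dt\le1\}$. For fixed $t$ consider the concave functions of $u\ge0$
$$g(u)=|\mu|^q\Bigl(\frac{\delta^2u}{\delta^2+u}\Bigr)^{q/2},\quad g_\lambda(u)=g(u)-\frac qp\lambda\nu u^{p/2}.$$
With $\alpha=u/(\delta^2+u)$ we have
$$g_\lambda'(u)=\frac q2\Bigl(|\mu|^q(\delta^2\alpha)^{q/2-1}(1-\alpha)^2-\lambda\nu u^{p/2-1}\Bigr).$$
Hence $g_\lambda$ attains its maximum at $u_\lambda$ and is nondecreasing on $[0,u_\lambda]$.

1. The lower bound. Put $\wu=u_{\wl}$ if $\wl$ exists, and $\wu=0$ otherwise. Let $f(\lambda)>1$. By $\sigma$-finiteness and continuity there are a set $A$ and a number $\theta\in[0,1]$ such that $u=\wu+\theta\chi_A(u_\lambda-\wu)$ satisfies $\int_T\nu u^{p/2}\,dt=1$. Since $g_\lambda(u)\ge g_\lambda(\wu)$, inequality \eqref{low} gives
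$$E_q^q(\Lambda,W_p,\delta)\ge\int_Tg(u)\,dt\ge\int_Tg(\wu)\,dt+\frac qp\lambda\Bigl(1-\int_T\nu\wu^{p/2}\,dt\Bigr).$$
If $\wl$ does not exist, let $\lambda\to\infty$. Otherwise let $\lambda\uparrow\wl$ and note that $g(\wu)=|\mu\delta|^q\alpha_{\wl}^{q/2}$.

2. The upper bound. Put $\alpha=\alpha_{\wl}$ and
$$h(u)=|\mu|^q\bigl((1-\alpha)^2u+\alpha^2\delta^2\bigr)^{q/2}.$$
Then $h\ge g$, with equality at $\wu$. We claim that the concave function $h(u)-\frac qp\wl\nu u^{p/2}$ attains its maximum at $\wu$. If $\wu>0$, its derivative there is $g_{\wl}'(\wu)=0$. If $\wu=0$, then $\alpha=0$, and either $\mu=0$ or else $p=q=2$ and $|\mu|^2\le\wl\nu$; in both cases the function is nonpositive and vanishes at $0$. Therefore
$$h(|x|^2)\le g(\wu)+\frac qp\wl\nu\bigl(|x|^p-\wu^{p/2}\bigr).$$
For $x\in W_p$ we integrate this inequality and apply \eqref{up} with $a=\alpha\mu$, $u=|x|^2$, $v=\delta^2$. It follows that $e_q(\varphi)$ does not exceed the right-hand side of \eqref{Ep}.
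\end{proof}

Theorem~1 of \cite{Os}, where the variance is bounded by a constant $\delta^2$, is a special case with $T=\mathbb R$ and $p=q=2$. Its hypotheses ensure that $f(\lambda)=1$ at $\lambda=|\mu(t_\delta)|^2/\nu(t_\delta)$, with $t_\delta$ as defined there. In this case $\alpha_{\wl}$ is Pinsker's filter \cite{Pi}, which discards the data on the set where $|\mu|^2\le\wl\nu$.

For $p>q$ the situation is different. Let $f(\wl)=1$ and let \eqref{Ep} be finite. Then no optimal method, linear or not, can ignore the data on a set $A\subset\{\mu\ne0\}$ of positive measure. Indeed, the error of such a method does not change when $\delta$ is doubled on $A$. But $\wu>0$ on $A$, so after this doubling the bound \eqref{low} with $u=\wu$ is strictly greater than \eqref{Ep}.

We now show that formula \eqref{main} does not extend to any other pair of exponents.

\begin{theorem}\label{T3}
Let $T=[0,1]$, $\mu=\nu=1$, $0<p<\infty$, and $1\le q<\infty$. If $q>2$ or $p<2$, then for all sufficiently small constants $\delta>0$
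$$E_q(\Lambda,W_p,\delta)>S_\delta=\sup_{x\in W_p}\biggl\|\frac{\delta|x|}{\sqrt{\delta^2+|x|^2}}\biggr\|_q.$$
\end{theorem}

\begin{proof}
Let $\chi_1,\ldots,\chi_N$ be the characteristic functions of a partition of $[0,1]$ into $N$ equal intervals.

1. The case $q>2$. Take $N=\lceil\delta^{-2}\rceil$. The random function uniformly distributed on the $2N$ functions $\pm\chi_i$ belongs to $Y_\delta(0)$. Each of these functions lies in $W_p$ and may also be observed without error. By the triangle inequality, $2e_q(\varphi)\ge N^{-1/q}$ for every $\varphi$. For small $\delta$ we have $N^{-1/q}/2>\delta\ge S_\delta$.

2. The case $q\le2$, $p<2$. For $x\in W_p$, Jensen's inequality gives
$$\int_0^1\frac{dt}{\delta^2+|x|^2}\ge\biggl(\int_0^1(\delta^2+|x|^2)^{p/2}\,dt\biggr)^{-2/p}\ge(1+\delta^p)^{-2/p}.$$
Since $\|\cdot\|_q\le\|\cdot\|_2$, it follows that
\begin{equation}\label{Sd}
S_\delta\le\delta\bigl(1-\delta^2/2+o(\delta^2)\bigr).
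\end{equation}

The $p$th absolute moment $m_p$ of the standard normal law is less than $1$. Fix $\sigma>1$ with $\sigma^pm_p<1$ and put $\varepsilon=\delta/\sigma$. For $j\in\mathbb Z$ set
\begin{gather*}
s_j=2\varepsilon j,\quad\pi_j=ce^{-s_j^2/2},\quad\theta_j=\sqrt{\pi_{j-1}/\pi_j}=e^{\varepsilon^2(2j-1)},\\
b_j=\delta\frac{\sinh\varepsilon s_j}{\sinh\varepsilon^2},\quad a_j=b_j-\delta\theta_j=b_{j-1}+\delta/\theta_j,
\end{gather*}
where $c$ is determined by $\sum\pi_j=1$. Let the random triple $(X,X',Y)$ take each of the values $(a_j,a_{j+1},b_j)$ and $(a_{j+1},a_j,b_j)$ with probability $\pi_j/2$. Given $X=a_j$, the difference $Y-X$ equals $\delta\theta_j$ or $-\delta/\theta_j$, with probabilities proportional to $\pi_j$ and $\pi_{j-1}$. Thus it has mean $0$ and variance $\delta^2$.

We have $a_{j+1}-a_j=2\delta e^{-\varepsilon^2}\cosh\varepsilon s_j$, and $\sum\pi_js_j^2\to1$ as $\delta\to0$. Hence
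\begin{equation}\label{rho}
\rho=\frac12\M|X-X'|\ge\delta\Bigl(1-\frac{\delta^2}{2\sigma^2}+o(\delta^2)\Bigr).
\end{equation}
The numbers $a_j$ and $a_{j+1}$ equal $\sigma s_j+o(1)$ uniformly for bounded $s_j$, and for $\varepsilon\le1$ their moduli are at most $2\sigma e^{|s_j|}$. Convergence of the Riemann sums gives $\M|X|^p\to\sigma^pm_p$. In view of \eqref{Sd} and \eqref{rho}, for all small $\delta$ we have $\M|X|^p<1$ and $\rho>S_\delta$.

Fix such a $\delta$. Take $N$ independent copies of the triple and put
$$x=\sum_{i=1}^NX_i\chi_i,\quad x'=\sum_{i=1}^NX_i'\chi_i,\quad y=\sum_{i=1}^NY_i\chi_i.$$
Conditionally on $x$, the random function $y$ belongs to $Y_\delta(x)$. The pairs $(x,y)$ and $(x',y)$ have the same law. If $Q$ is the event $x,x'\in W_p$, then for any method
$$2e_q(\varphi)\ge\M\chi_Q\bigl(\|x-\varphi(y)\|_1+\|x'-\varphi(y)\|_1\bigr)\ge\M\chi_Q\|x-x'\|_1.$$
By the law of large numbers, as $N\to\infty$ the probability of $Q$ tends to $1$ and $\|x-x'\|_1\to2\rho$ in the mean. So $e_q(\varphi)\ge\rho>S_\delta$.
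\end{proof}

In the $L_2$-metric the remaining values of $p$ can also be treated exactly, provided that the measure has no atoms. Here knowledge of the class gives no advantage.

\begin{theorem}\label{T4}
If the measure on $T$ has no atoms and $0<p<2$, then $E_2(\Lambda,W_p,\delta)=\|\mu\delta\|_2$, and the method $\varphi(y)=\mu y$ is optimal.
\end{theorem}

\begin{proof}
The error of this method is at most $\|\mu\delta\|_2$ by \eqref{up}. For the lower bound take a set $A$ of finite positive measure on which $\mu$, $\nu$, $\delta$ are bounded. Split it into parts $A_1,\ldots,A_N$ with equal integrals of $\nu\delta^p$. Fix $k\ge1$. For $N>k$ and $s\in\{-1,0,1\}^N$ put
$$x_s=\sqrt{N-k}\;\delta\sum_{i=1}^Ns_i\chi_{A_i}.$$
If $s$ has exactly $k$ nonzero coordinates, then
$$\int_T\nu|x_s|^p\,dt=\frac{k(N-k)^{p/2}}N\int_A\nu\delta^p\,dt,$$
so $x_s\in W_p$ for large $N$. Obtain $s'$ from $s$ by replacing a uniformly chosen zero coordinate with a random sign. Then $x_{s'}\in Y_\delta(x_s)$.

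Now let $s$ be uniformly distributed on the vectors with $k$ nonzero coordinates. Given $s'$, each of its $k+1$ nonzero coordinates is equally likely to be the added one. If $s_i'\ne0$, which has probability $(k+1)/N$, the conditional variance of $x_s(t)$ for $t\in A_i$ is $(N-k)\delta^2(t)k/(k+1)^2$. The mean square deviation from any function of $s'$ is at least the conditional variance. Hence
$$e_2^2(\varphi)\ge\frac{N-k}N\,\frac k{k+1}\int_A|\mu\delta|^2\,dt.$$
Let $N\to\infty$, then $k\to\infty$, and finally let $A$ increase to $T$.
\end{proof}

\section{Recovery of partial derivatives from a randomly perturbed Fourier transform}\label{S4}

Let $F$ be the Fourier transform on $\Rd$, normalized to be unitary in $L_2(\Rd)$. For $1\le q\le2\le p<\infty$ consider the class
$$\mathcal F_p^r=\biggl\{\,x\in L_2(\Rd):\int_{\Rd}|t|^{rp}|Fx(t)|^p\,dt\le1\,\biggr\}.$$
For $p=2$ it is a Sobolev class. We observe a random function with $\M y_\xi=Fx$ and $\D y_\xi\le\delta^2$, where $\delta>0$ is a constant. We recover the derivative $D^\beta x$ of order $k=|\beta|$, assuming that
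\begin{equation}\label{emb}
r-k>d(1/q-1/p).
\end{equation}
The error is measured in the norm $\|F\cdot\|_q$. This is the $L_2$-norm for $q=2$ and the norm of the Wiener algebra for $q=1$. Denote the error of optimal recovery by $E_q(D^\beta,\mathcal F_p^r,\delta)$.

In terms of $Fx$ this is the problem of Theorem~\ref{T2} with $\mu(t)=(it)^\beta$ and $\nu(t)=|t|^{rp}$. Put
\begin{gather*}
m=rp-kq,\quad b=\frac{kq+d}m,\\
C=B\Bigl(\frac{q-(p-q)b}2,\,1+\frac{(p+2)b}2\Bigr)\int_{\mathbb S^{d-1}}|\omega^\beta|^{q(b+1)}\,d\omega,
\end{gather*}
where $B$ is the beta function. Its first argument is positive by \eqref{emb}. For $d=1$ the integral equals $2$.

Write $\lambda=\delta^{q-p}s^{-m}$ and $t=\rho\omega$ with $|\omega|=1$. For $0<z<1$ the inequality $\alpha_\lambda(t)>z$ is equivalent to
$$\rho^m<s^m|\omega^\beta|^qz^{-(p-q)/2}(1-z)^{(p+2)/2}.$$
Integrating over these level sets and using $rp+d=m(b+1)$, we find
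\begin{align*}
\int_{\Rd}|\mu|^q\alpha_\lambda^{q/2}\,dt&=\frac q2\int_0^1z^{q/2-1}\int_{\alpha_\lambda>z}|t^\beta|^q\,dt\,dz=\frac{qCs^{kq+d}}{2(kq+d)},\\
f(\lambda)&=\frac{p\delta^p}2\int_0^1\frac{z^{p/2-1}}{(1-z)^{p/2+1}}\int_{\alpha_\lambda>z}|t|^{rp}\,dt\,dz=\frac{pC\delta^ps^{rp+d}}{2(rp+d)}.
\end{align*}
Thus $f(\lambda)=1$ when $s$ equals
$$t_\delta=\biggl(\frac{2(rp+d)}{pC\delta^p}\biggr)^{\frac1{rp+d}},$$
and Theorem~\ref{T2} yields the following result.

\begin{theorem}\label{T5}
Let $1\le q\le2\le p<\infty$ and let \eqref{emb} hold. Then for every $\delta>0$
$$E_q(D^\beta,\mathcal F_p^r,\delta)=\delta\biggl(\frac{qC}{2(kq+d)}\biggr)^{1/q}t_\delta^{k+d/q}.$$
The method $\varphi(y)=F^{-1}\bigl((it)^\beta\alpha_{\wl}(t)y(t)\bigr)$ with $\wl=\delta^{q-p}t_\delta^{-m}$ is optimal.
\end{theorem}

The case $d=1$, $p=q=2$ is the problem of \cite[Section~3]{Os}. For deterministic errors see \cite{MO1}, \cite{Os14}.

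\section{Recovery of solutions of the heat equation and of evolution systems}\label{S5}

Consider a system with constant coefficients
$$\frac{\partial w}{\partial s}=P(D)w,\quad w(0,\cdot)=w_0\in L_2(\Rd,\mathbb C^n).$$
We recover the solution at a fixed time $s>0$ from the function $x=Fw_0$, observed with a random error. We have $Fw(s,\cdot)=\mu x$, where $\mu(t)=e^{sP(it)}$.

For the heat equation, $n=1$ and $\mu(t)=e^{-s|t|^2}$. If $x\in W_p$, Theorem~\ref{T2} solves the problem in the norm $\|F\cdot\|_q$ for $1\le q\le2\le p<\infty$. For $p<2$ and constant $\delta$, Theorem~\ref{T4} shows that the optimal $L_2$-error is $\delta(\pi/(2s))^{d/4}$. The case $d=1$, $p=q=2$ is in \cite[Section~4]{Os}, and deterministic errors are studied in \cite{MO2}.

For $n>1$ the values of $x$ are columns rather than square matrices, so the lower bound of Theorem~\ref{T1} does not apply directly. In the $L_2$-metric it can be adapted. Let $\nu_1,\ldots,\nu_m\in\mathcal L$ be positive semidefinite, and put
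\begin{align*}
W^{\rm c}&=\Bigl\{\,x\in L_2(\Rd,\mathbb C^n):\int_{\Rd}x^*\nu_lx\,dt\le1,\ l=1,\ldots,m\,\Bigr\},\\
U&=\Bigl\{\,u\in\mathcal L:u\ge0,\ \int_{\Rd}\tr(\nu_lu)\,dt\le1,\ l=1,\ldots,m\,\Bigr\}.
\end{align*}
Let $V$ be as in Theorem~\ref{T1}. The sets $Y_V(x)$ and the errors are defined for columns by the same formulas as before. For example, $V=\{v\ge0:v_{kk}\le\delta^2,\ k=1,\ldots,n\}$ bounds the variance of each component and leaves the correlations free. None of the matrices involved is assumed to commute with another.

\begin{theorem}\label{T6}
For every $\mu\in\mathcal L$
$$E_2(\Lambda,W^{\rm c},V)=\sup_{u\in U,\ v\in V}\biggl(\int_{\Rd}\tr\bigl(\mu(u:v)\mu^*\bigr)\,dt\biggr)^{1/2},$$
and a method $\varphi(y)=ay$ with $a\in\mathcal L$ is optimal.
\end{theorem}

\begin{proof}
1. The lower bound. Fix $u\in U$ and $v\in V$. By the truncation described after Theorem~\ref{T1}, we may assume that they vanish outside a bounded set on which $u$, $v$, $\mu$, $\nu_l$ are bounded. Take $R$ and $\Gamma$ from \eqref{fac}. Let $\psi_1,\ldots,\psi_n$ be a measurable orthonormal eigenbasis of $\Gamma$ with eigenvalues $\gamma_1,\ldots,\gamma_n$, and put $b_k=R\psi_k$. For $j\in\mathbb Z^n$ and measurable functions $\varepsilon_k$ with values $\pm1$ set
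$$x_j=\sum_{k=1}^n\varepsilon_k\cos\gamma_k\,e^{2ij_k\gamma_k}b_k,\quad y_j=\sum_{k=1}^n\varepsilon_ke^{i(2j_k+1)\gamma_k}b_k.$$

Fix $N$. By Lyapunov's convexity theorem, for finitely many integrable functions on $\Rd$ there is a set carrying exactly half of each integral. Hence there is a function with values $\pm1$ orthogonal to all of them. We can therefore choose $\varepsilon_1,\ldots,\varepsilon_n$ successively so that all terms with distinct indices $k,k'$ in $\int x_j^*\nu_lx_j\,dt$ vanish, for every $l$ and every $j\in\{0,\ldots,N\}^n$. The remaining terms add up to $\int\tr(\nu_lu)\,dt$. Thus $x_j\in W^{\rm c}$ for these $j$.

Let $\kappa$ be uniformly distributed on $\{0,1\}^n$. Its coordinates are independent. By \eqref{fac}, the random function $y_{j-\kappa}$ has mean $x_j$ and covariance $\sum\sin^2\gamma_k\,b_kb_k^*=v$, while $x_{j+\kappa}$ has covariance $\sum\cos^2\gamma_k\sin^2\gamma_k\,b_kb_k^*=u:v$. For any method we get
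\begin{align*}
(N+1)^ne_2^2(\varphi)&\ge\sum_{j\in\{0,\ldots,N\}^n}\M\|\mu x_j-\varphi(y_{j-\kappa})\|_2^2\\
&\ge\sum_{j\in\{0,\ldots,N-1\}^n}\M\|\mu x_{j+\kappa}-\varphi(y_j)\|_2^2\\
&\ge N^n\int_{\Rd}\tr\bigl(\mu(u:v)\mu^*\bigr)\,dt.
\end{align*}
It remains to let $N\to\infty$.

2. The upper bound. Complete $x\in W^{\rm c}$ and $y_\xi$ to square matrices by zero columns. Since $xx^*\in U$, the method $ay$ of Theorem~\ref{T1} applies to them. It acts on each column separately, so its error on $W^{\rm c}$ does not exceed the right-hand side of \eqref{main} with $q=2$.
\end{proof}

In particular, if $\mu(t)=e^{sP(it)}$ maps $W^{\rm c}$ into $L_2$ and the error in Theorem~\ref{T6} is finite, then $F^{-1}(ay_\xi)$ is an optimal approximation of $w(s,\cdot)$ in the $L_2$-metric.

\begin{thebibliography}{99}

\bibitem{AD} W.~N.~Anderson, R.~J.~Duffin, Series and parallel addition of matrices, J. Math. Anal. Appl. 26 (1969) 576--594.

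\bibitem{BL} A.~V.~Bukhvalov, G.~Ya.~Lozanovskii, Sets closed in measure in spaces of measurable functions, Dokl. Akad. Nauk SSSR 212 (6) (1973) 1273--1275; Tr. Mosk. Mat. Obs. 34 (1977) 129--150.

\bibitem{BM} A.~V.~Bukhvalov, A.~Martellotti, On minimax theorems for sets closed in measure, Vladikavkaz. Mat. Zh. 6 (1) (2004) 29--36.

\bibitem{DLM} D.~L.~Donoho, R.~C.~Liu, B.~MacGibbon, Minimax risk over hyperrectangles, and implications, Ann. Statist. 18 (3) (1990) 1416--1437.

\bibitem{JN} A.~Juditsky, A.~Nemirovski, Near-optimality of linear recovery from indirect observations, Math. Stat. Learn. 1 (2018) 171--225.

\bibitem{Kr} K.~Yu.~Krivosheev, On optimal recovery of values of linear operators from information known with a stochastic error, Sb. Math. 212 (11) (2021) 1588--1607.

\bibitem{MO1} G.~G.~Magaril-Il'yaev, K.~Yu.~Osipenko, Optimal recovery of functions and their derivatives from inaccurate information about a spectrum and inequalities for derivatives, Funct. Anal. Appl. 37 (3) (2003) 203--214.

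\bibitem{MO2} G.~G.~Magaril-Il'yaev, K.~Yu.~Osipenko, Optimal recovery of the solution of the heat equation from inaccurate data, Sb. Math. 200 (5) (2009) 665--682.

\bibitem{MaO} I.~S.~Maksimova, K.~Yu.~Osipenko, Optimal recovery of a solution of a system of linear differential equations from initial information given with a random error, Sb. Math. 216 (4) (2025) 515--537.

\bibitem{MR} C.~A.~Micchelli, T.~J.~Rivlin, A survey of optimal recovery, in: Optimal Estimation in Approximation Theory, Plenum Press, New York, 1977, pp.~1--54.

\bibitem{Os14} K.~Yu.~Osipenko, Optimal recovery of linear operators in non-Euclidean metrics, Sb. Math. 205 (10) (2014) 1442--1472.

\bibitem{Os} K.~Yu.~Osipenko, Optimal recovery of linear operators from information of random functions, arXiv:2405.11363 (2024).

\bibitem{Pi} M.~S.~Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (2) (1980) 120--133.

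\bibitem{Re} S.~V.~Reshetov, Minimax risk over quadratically convex sets, J. Math. Sci. (N.Y.) 167 (4) (2010) 537--542.

\bibitem{Wi} M.~Wilczy\'nski, Minimax estimation in linear regression with ellipsoidal constraints, J. Statist. Plann. Inference 137 (1) (2007) 79--86.

\bibitem{Wi1} M.~Wilczy\'nski, Minimax estimation over ellipsoids in $\ell_2$, Statistics 42 (2) (2008) 95--100.

\end{thebibliography}
\end{document}
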